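# Spanning Matroids with Negatively Correlated Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Negative correlation is the usual guarantee of a dependent rounding scheme. It makes the rounded set at least as good as an independent sample for coverage functions, but not for matroid rank functions. We ask whether this failure is only a matter of sampling density, and show that it is. In every matroid, a negatively correlated set with marginals $x$ has at least the expected rank of an independent sample with marginals $x/50$. Its probability of not spanning is at most three times that of an independent sample with marginals $x/100$. The constants depend neither on the rank nor on the size of the ground set.**

In particular, Karger's base sampling theorem holds, up to constants, under negative correlation alone. A constant loss in density is unavoidable, and neither half of the definition of negative correlation can be dropped. For arbitrary monotone submodular functions we prove a weaker comparison, which loses a factor $1-\delta$ in value at density $\delta^2x/81$. It comes with an exponential lower-tail bound when marginal values are at most one.

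## I. Introduction

Dependent randomized rounding turns a point $x\in[0,1]^N$ into a random set $X\subseteq N$ with marginals $x$ while respecting hard constraints. Independence is usually replaced by *negative correlation*: for all $T\subseteq N$,

$$\Pr[X\cap T=\emptyset]\le\prod_{i\in T}(1-x_i),\qquad \Pr[T\subseteq X]\le\prod_{i\in T}x_i .$$

This suffices for Chernoff bounds on linear functions [14].

Chekuri, Vondrák and Zenklusen [7] related this property to submodular functions. Write $R(x)$ for the independent sample with marginals $x$. They showed that negative correlation is equivalent to $\mathbf E f(X)\ge \mathbf E f(R(x))$ for all coverage and complementary coverage functions $f$. They also remarked that the inequality can fail for other monotone submodular functions. Qiu and Singla [15] showed that it fails already for the rank function of $U_{2,4}$.

These examples compare $X$ with an independent sample of the *same* density. Does $X$ match an independent sample whose density is smaller by a constant factor, with no loss in value? If independent sampling spans a matroid, must every negatively correlated sample of somewhat higher density span it too?

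**Our contribution.** We answer both questions affirmatively for all matroids. The comparison is lossless in value, so it remains informative when the probability of missing even one dimension is exponentially small. It also tolerates positive correlations of a constant factor per element. It therefore applies to maximum entropy sampling in arbitrary matroids, which need not be negatively correlated. We do not obtain a lossless comparison for all monotone submodular functions, and leave that case open.

**Discussion of prior techniques.** Lossless comparisons are known under stronger hypotheses: for swap rounding [7], and under weak negative regression, which includes negative association [15]. Lower-tail bounds are known in the same settings [7], [9]. Qiu and Singla asked about losing a constant factor in *value* under weaker hypotheses. Such a guarantee says nothing about spanning.

Karger [11] proved that independent sampling spans a matroid with sufficiently many disjoint bases; see also [6]. For graphs, cut counting and Chernoff bounds extend such statements to negatively correlated samples, as in [4]. For general matroids, the corresponding counting bounds [16] involve $|N|$. Theorem II.4 shows that lower-tail Chernoff bounds alone cannot give a guarantee independent of $|N|$, even in rank three.

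Our proof probes the span of $X$ with an independent sample, which reveals little information about $X$. If $X$ had too small a rank, the probes would nevertheless locate a region where $X$ adds very little rank. We show that negative correlation rules this out. The probes are in the spirit of the sampling arguments in [11], [12], and we use Poisson clocks as in [5]. Our weighted count of subsets of $X$ is inspired by proofs of the spread lemma [1], [10], [13].

**Organization.** Section II states the results and Section III gives two applications. Section IV proves the main inequality. Section V applies it to matroids, and Section VI contains the remaining proofs.

### A. Preliminaries

**Submodular functions.** Set functions $f$ satisfy $f(\emptyset)=0$. We write $f_S(i)=f(S+i)-f(S)$ for a marginal value and $F(x)=\mathbf E f(R(x))$ for the multilinear extension. Also, $x(A)=\sum_{i\in A}x_i$.

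**Bounded correlation.** We use a relaxation of negative correlation.

**Definition I.1.** *Let $x\in[0,1]^N$ and $K\ge1$. A random set $X$ is $(x,K)$-bounded if, for all $T\subseteq N$,*

$$\Pr[X\cap T=\emptyset]\le\prod_{i\in T}(1-x_i),\tag{L}$$

$$\Pr[T\subseteq X]\le\prod_{i\in T}Kx_i.\tag{U}$$

The case $K=1$ is negative correlation with marginals $x$. Elements with $x_i=0$ never occur, and we delete them.

**Relative entropy.** Let $D(X'\|X)$ be the relative entropy between the laws of $X'$ and $X$, with natural logarithms. We use two standard facts. For every positive function $\Phi$,

$$\mathbf E\ln\Phi(X')\le D(X'\|X)+\ln\mathbf E\Phi(X).\tag{1}$$

For jointly distributed $S,X$ and any random variable $R$,

$$\mathbf E_S\,D\big((X\mid S)\,\|\,X\big)=I(S;X)\le \mathbf E_X\,D\big((S\mid X)\,\|\,R\big).\tag{2}$$

## II. Our Results

**Matroid rank.** Our main result is the following comparison.

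**Theorem II.1.** *Let $X$ be $(x,K)$-bounded and let $k\ge1$. Let $f$ be monotone submodular, with all marginal values in $\{0\}\cup[1,k]$. Then*

$$\mathbf E f(X)\ge F\!\left(\frac{x}{50Kk}\right).$$

*In particular, if $X$ is negatively correlated with marginals $x$, then $\mathbf E\,r(X)\ge\mathbf E\,r(R(x/50))$ for every matroid rank function $r$.*

The inequality is linear in $f$. The case $k=1$ thus extends to sums of weighted matroid rank functions and to concave nondecreasing functions of a rank. It also controls the whole lower tail.

**Theorem II.2.** *Let $X$ be $(x,K)$-bounded. For every matroid rank function $r$ and positive integer $j$,*

$$\Pr[r(X)<j]\le 3\Pr\!\left[r\!\left(R\!\left(\frac{x}{100K}\right)\right)<j\right].$$

**General submodular functions.** Without an assumption on the ratio of marginal values, we lose an arbitrarily small fraction of the value.

**Theorem II.3.** *Let $X$ be negatively correlated with marginals $x$, and let $f$ be monotone submodular. For $\delta\in(0,1]$, put $\mu=F(\delta^2x/81)$. Then $\mathbf E f(X)\ge(1-\delta)\mu$. If all marginal values are at most $1$, then also*

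$$\Pr[f(X)\le(1-\delta)\mu]\le e^{-\delta\mu/9}.$$

**Limitations.** Spanning is an increasing property, so one might expect (L) to suffice. In fact both conditions are needed, and so is some loss in density.

**Theorem II.4.** *Let $c,\varepsilon\in(0,1)$. Each of the following holds for some matroid and some random set $X$ with marginals $x$.*

1) *The rank is $3$. The set $X$ satisfies (L), is pairwise negatively correlated, and never spans. The set $R(cx)$ spans with probability at least $1-\varepsilon$.*
2) *The rank is $1$, $X$ satisfies (U) with $K=1$, and $\Pr[R(cx)\text{ does not span}]<\varepsilon\Pr[X\text{ does not span}]$.*
3) *The matroid is binary. The set $X$ is negatively correlated and never spans. The set $R(0.9x)$ spans with probability at least $1-\varepsilon$.*

## III. Applications

**Base sampling.** The following extends Karger's theorem to dependent samples.

**Theorem III.1.** *Let $y$ lie in the base polytope of a matroid of rank $d$, and let $x\ge\lambda y$. An $(x,K)$-bounded set contains a base with probability at least $1-d\,e^{-\lambda/(50K)}$.*

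*Proof:* For every $S$, the elements outside its span have $x$-weight at least $\lambda(d-r(S))$. Hence $G(s)=d-\mathbf E\,r(R(sx))$ satisfies $G'\le-\lambda G$. By Theorem II.1,

$$\Pr[r(X)<d]\le\mathbf E[d-r(X)]\le G\!\left(\tfrac1{50K}\right)\le d\,e^{-\lambda/(50K)}.\qquad ∎$$

**Maximum entropy sampling.** It is enough to have the moment bound that underlies Chernoff's inequality.

**Theorem III.2.** *Suppose that $y\in[0,1]^N$ and*

$$\mathbf E\prod_{i\in X}z_i\le\exp\Big(\sum_i y_i(z_i-1)\Big)\quad\text{for all }z\ge0.\tag{3}$$

*Then $\mathbf E\,r(X)\ge\mathbf E\,r(R(y/350))$ and $\Pr[r(X)<j]\le3\Pr[r(R(y/700))<j]$ for every matroid rank function $r$ and positive integer $j$.*

*Proof:* We may assume $y>0$. Set $z_i=1$ outside $T$. Taking $z_i=0$ on $T$ gives (L) with $x=(1-1/e)y$. Taking $z_i=1/y_i$ on $T$ gives $\Pr[T\subseteq X]\le\prod_{i\in T}ey_i$. Apply Theorems II.1 and II.2 with $K=e/(1-1/e)$. ∎

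For example, let $X$ be a base of any matroid on $N$, drawn with probability proportional to a product of positive element weights. Its generating polynomial is log-concave on the positive orthant [3]. Bounding its logarithm by the tangent plane at $z=\mathbf 1$ gives (3), with $y$ the marginals of $X$; compare [2]. This matroid need have no relation to the one that defines $r$.

## IV. A sampling inequality

The next lemma is the only step in our positive results that uses (L) and (U). Conditioning may destroy both properties, so the lemma allows a change of law and charges for it in relative entropy.

**Lemma IV.1.** *Let $X$ be $(x,K)$-bounded, and let $X'$ be a random set with $D=D(X'\|X)<\infty$. Obtain $Z$ by keeping each element of $X'$ independently with probability $p\in(0,1)$. Let $A\subseteq N$ be linearly ordered. For $i\in A$, let $V_i(T)$ be a real function that depends only on $\{j\in T\cap A:j<i\}$. Suppose that $\theta\in\mathbb R$ satisfies*

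$$\sigma:=p(\theta-\ln K)-(1-p)\ln(1-p)\ge0.$$

*Then*

$$\mathbf E\sum_{i\in Z\cap A}V_i(Z)+pe^\theta\sum_{i\in A}x_i\,\mathbf E e^{-V_i(Z)}\ \ge\ (1-e^{-\sigma})\,x(A)-2D.\tag{4}$$

*Proof:* Put $\lambda_i(T)=px_ie^{\theta-V_i(T)}$. Scan $A$ in order and include $i$ with probability $\lambda_i/(1+\lambda_i)$, evaluated on the set chosen so far. The probabilities of all outcomes sum to one:

$$\sum_{T\subseteq A}\ \prod_{i\in T}\lambda_i(T)\prod_{i\in A}\frac1{1+\lambda_i(T)}=1.$$

Define

$$\omega(T)=\exp\Big(-\sum_{i\in A}\lambda_i(T)\Big)\prod_{i\in T}\frac{\lambda_i(T)}{Kx_i},\qquad \Phi(Y)=\sum_{T\subseteq Y\cap A}\omega(T).$$

Since $e^{-\lambda}\le1/(1+\lambda)$, condition (U) gives $\mathbf E\Phi(X)\le1$.

Fix $Y$, and draw $T\subseteq Y\cap A$ with probability $P(T)=p^{|T|}(1-p)^{|Y\cap A|-|T|}$. By Jensen's inequality,

$$\ln\Phi(Y)\ge\mathbf E_T\ln\frac{\omega(T)}{P(T)}=\sigma|Y\cap A|-\mathbf E_T\sum_{i\in T}V_i(T)-\mathbf E_T\sum_{i\in A}\lambda_i(T).$$

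Take $Y=X'$, average, and apply (1). This shows that the left side of (4) is at least $\sigma\,\mathbf E|X'\cap A|-D$.

Next, $\mathbf E e^{-\sigma|X\cap A|}$ is the probability that $X$ misses an independent sample of $A$ of density $1-e^{-\sigma}$. By (L), it is at most

$$\prod_{i\in A}\big(1-(1-e^{-\sigma})x_i\big)\le e^{-(1-e^{-\sigma})x(A)}.$$

A second application of (1) gives $\sigma\,\mathbf E|X'\cap A|\ge(1-e^{-\sigma})x(A)-D$, which completes the proof. ∎

## V. Probing the span

Let $f$ be as in Theorem II.1, and define $\mathrm{cl}(S)=\{i:f_S(i)=0\}$. Monotonicity and submodularity give $f(\mathrm{cl}(S))=f(S)$. They also give $\mathrm{cl}(S)\subseteq\mathrm{cl}(Y)$ whenever $S\subseteq\mathrm{cl}(Y)$.

Give each element $i$ an exponential clock of rate $x_i$, independent of $X$ and of the other clocks. Let $R_t$ be the set of elements whose clocks ring by time $t$, and let

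$$S_t=R_t\cap\mathrm{cl}(X).$$

We track three quantities:

$$m=\mathbf E\,x\big(N\setminus\mathrm{cl}(X)\big),\quad v(t)=\mathbf E\,x\big(\mathrm{cl}(X)\setminus\mathrm{cl}(S_t)\big),\quad \Delta(t)=\mathbf E[f(X)-f(S_t)].$$

Both $v$ and $\Delta$ are nonnegative and nonincreasing.

**Lemma V.1.** *For $0<t<\tau$,*

1) $\mathbf E f(R_t)\le\mathbf E f(X)-\Delta(t)+ktm$;
2) $\Delta(t)\ge(\tau-t)\,v(\tau)$;
3) $I(S_\tau;X)\le\tau m$.

*Proof:* We have $f(R_t)\le f(S_t)+k|R_t\setminus\mathrm{cl}(X)|$, and the last cardinality has expectation at most $tm$. This proves 1).

At time $s$, no clock in $\mathrm{cl}(X)\setminus\mathrm{cl}(S_s)$ has rung. Each of these elements would raise $f(S_s)$ by at least one. Thus $-\Delta'(s)\ge v(s)$, and integration gives 2).

Given $X$, the set $S_\tau$ has the law of $R_\tau$ conditioned on missing $N\setminus\mathrm{cl}(X)$. Its relative entropy with respect to $R_\tau$ is therefore $\tau\,x(N\setminus\mathrm{cl}(X))$. Now 3) follows from (2). ∎

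The information bound in 3) is proportional to $m$, however small $m$ is compared with $x(N)$. This is what makes a lossless comparison possible.

**Lemma V.2.** *For every $\tau>0$,*

$$(\ln K+2.5)\,\Delta(\tau)+(0.825K-0.449)\,v(\tau)+2\tau m\ \ge\ 0.381\,m.\tag{5}$$

*Proof:* Fix a possible value $S$ of $S_\tau$, and let $X'$ have the law of $X$ given $S_\tau=S$. Apply Lemma IV.1 to $A=N\setminus\mathrm{cl}(S)$, in any order, with $p=1/2$ and $\theta=\ln K+1/2$. Take

$$V_i(T)=\begin{cases}0&\text{if }i\in\mathrm{cl}\big(S\cup\{j\in T\cap A:j<i\}\big),\\ \theta+2&\text{otherwise.}\end{cases}$$

We have $S\cup Z\subseteq\mathrm{cl}(X')$. Add the elements of $Z\cap A$ to $S$ in order. Each one with $V_i(Z)>0$ raises $f$ by at least one, so

$$\sum_{i\in Z\cap A}V_i(Z)\le(\theta+2)\big(f(X')-f(S)\big).$$

Every $i\notin\mathrm{cl}(X')$ lies in $A$ and has $V_i(Z)=\theta+2$, so

$$\sum_{i\in A}x_ie^{-V_i(Z)}\le x\big(\mathrm{cl}(X')\setminus\mathrm{cl}(S)\big)+e^{-\theta-2}\,x\big(N\setminus\mathrm{cl}(X')\big).$$

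Substitute these bounds in (4) and average over $S$. The average of $x(A)$ is $m+v(\tau)$. The average of $D$ is at most $\tau m$, by (2) and Lemma V.1. We obtain

$$(\theta+2)\Delta(\tau)+\frac{e^\theta}{2}v(\tau)+\frac{e^{-2}}2m\ \ge\ (1-e^{-\sigma})\big(m+v(\tau)\big)-2\tau m.$$

Here $1-e^{-\sigma}=1-e^{-1/4}/\sqrt2>0.449$, $e^\theta/2<0.825K$, and $e^{-2}/2<0.068$. This gives (5). ∎

*Proof of Theorem II.1:* Put $t=1/(49Kk)$ and $\tau=(1+4Kk)t$. We claim that $\Delta(t)\ge ktm$.

Suppose not. Then $m>0$ and $\Delta(\tau)\le\Delta(t)<m/(49K)$. By Lemma V.1, $v(\tau)<m/(4K)$. The left side of (5), divided by $m$, is then at most

$$\frac{\ln K+4.5}{49K}+\frac{0.825}{4}-\frac{0.449}{4K}+\frac8{49}\ \le\ \frac1{49e}+\frac{0.825}4+\frac8{49}\ <\ 0.378.$$

This contradicts (5) and proves the claim.

Lemma V.1 now gives $\mathbf E f(X)\ge\mathbf E f(R_t)$. The set $R_t$ contains each $i$ independently with probability

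$$1-e^{-tx_i}\ge \frac{tx_i}{1+t}\ge\frac{x_i}{50Kk}.$$

The theorem follows by monotonicity. ∎

To pass from expectations to probabilities, we bound the expected rank deficit of an independent sample by its failure probability at half the density.

*Proof of Theorem II.2:* Let $h=j-\min(r,j)$ and $G(s)=\mathbf E\,h(R(sx))$. Put $s_0=1/(100K)$ and $\pi=\Pr[h(R(s_0x))>0]$. Since $\min(r,j)$ is a matroid rank function, Theorem II.1 gives

$$\Pr[r(X)<j]\le\mathbf E\,h(X)\le G(2s_0).$$

We may assume that $0<\pi<1/3$ and $G(2s_0)>0$.

Let $s\in[s_0,2s_0]$ and $R=R(sx)$. The differences $h(R-i)-h(R+i)$ lie in $\{0,1\}$. The Efron–Stein inequality therefore gives

$$\mathrm{Var}\,h(R)\le\sum_i sx_i\,\mathbf E\big[(h(R-i)-h(R+i))^2\big]=-sG'(s).$$

By Cauchy–Schwarz, $G(s)^2\le\pi\,\mathbf E[h(R)^2]$, so $\mathrm{Var}\,h(R)\ge G(s)^2(1-\pi)/\pi$. Together these give $(1/G)'(s)\ge(1-\pi)/(\pi s)$. Integrating over $[s_0,2s_0]$,

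$$G(2s_0)\le\frac{\pi}{(1-\pi)\ln2}\le3\pi.\qquad ∎$$

## VI. Remaining proofs

### A. General submodular functions

*Proof of Theorem II.3:* Put $p=\delta/9$ and $\theta=3p$, and let $b$ be the largest marginal value of $f$. We show that every $X'$ with $D=D(X'\|X)<\infty$ satisfies

$$\mu=F(p^2x)\le(e^\theta+\theta)\,\mathbf E f(X')+2bD.\tag{6}$$

This implies both claims, because $e^\theta+\theta\le1+7\delta/9$. For the expectation, take $X'=X$. For the tail, let $X'$ be $X$ conditioned on $f(X)\le(1-\delta)\mu$, assuming this event has positive probability. That probability is $e^{-D}$, and (6) gives $D\ge\delta\mu/9$.

Let $Z$ be as in Lemma IV.1. We first construct a deterministic order of $N$. Given the set $A$ of elements already ordered, define for each remaining $i$

$$Y_i=f_{Z\cap A}(i),\qquad w_i=\inf\{w>0:\mathbf E e^{-Y_i/w}\ge e^{-\theta}\}.$$

Append an element with the largest $w_i$, and fix its $Y_i$ and $w_i$ from then on. By submodularity, the resulting weights are nonincreasing. They are at most $b/\theta$. If $w_i>0$, then $\mathbf E e^{-Y_i/w_i}=e^{-\theta}$. If $w_i=0$, then $\Pr[Y_i=0]\ge e^{-\theta}$. Write $W=\sum_ix_iw_i$.

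Apply Lemma IV.1 with $V_i=Y_i/w_i$ to a prefix $A$ whose weights are positive. Here $\sigma\ge p+2p^2$, and hence $1-e^{-\sigma}\ge p+p^2$ because $p\le1/9$. Thus

$$\mathbf E\sum_{i\in Z\cap A}\frac{Y_i}{w_i}\ge p^2x(A)-2D.$$

Multiply this by the drop in weight immediately after $A$, taking the weight after the last element to be zero. Summing over these prefixes gives

$$\mathbf E f(Z)=\mathbf E\sum_{i\in Z}Y_i\ge p^2W-2bD/\theta.\tag{7}$$

We now bound $\mu$ in terms of $W$. Put $U_i=e^{-Y_i/w_i}$ if $w_i>0$, and $U_i=\mathbf 1[Y_i=0]$ otherwise. Given $Z$, place each $i$ in a set $H$ with probability $U_i$. Then $\Pr[i\in H]\ge e^{-\theta}$. Concavity of $-u\ln u$ gives $\mathbf E[Y_iU_i]\le w_i\theta e^{-\theta}$.

For a fixed set $B$, submodularity gives

$$\sum_{i\in B\cap H}f_{\{j\in B:j<i\}}(i)\ \le\ f(B\cap H)\ \le\ f(Z)+\sum_{i\in B\cap H}Y_i.$$

Taking expectations, $f(B)\le e^\theta\,\mathbf E f(Z)+\theta\sum_{i\in B}w_i$. Averaging over $B=R(p^2x)$ yields $\mu\le e^\theta\,\mathbf E f(Z)+\theta p^2W$. Together with (7) and $Z\subseteq X'$, this proves (6). ∎

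### B. The examples

*Proof of Theorem II.4, part 1):* We adapt the rank-two construction that Dughmi, Kalayci and Patel [8] used for pairwise independence. Take the affine plane over $\mathbb F_q$, a matroid of rank three. Let $X$ consist of $n\ge2$ distinct uniform points on a uniform line $\ell$. Then $X$ never spans, and all its marginals equal $\xi=n/q^2$.

As $q\to\infty$, the probability that $R(cx)$ spans tends to $\Pr[\mathrm{Poisson}(cn)\ge3]$. Fix $n$ so that this exceeds $1-\varepsilon$, and take $q$ large. Two given points both lie in $X$ with probability

$$\frac{n(n-1)}{q^2(q^2-1)}\le\Big(1-\frac1{2n}\Big)\xi^2.$$

It remains to check (L). Let $|T|=t=\beta q^2$. If $\beta\le1/n^2$, then $t\xi\le1/n$, and the Bonferroni inequalities give

$$\Pr[X\cap T=\emptyset]\le1-t\xi+\Big(1-\frac1{2n}\Big)\binom t2\xi^2\le1-t\xi+\binom t2\xi^2-\binom t3\xi^3\le(1-\xi)^t.$$

Suppose instead that $\beta\ge1/n^2$. The fraction $|T\cap\ell|/q$ has mean $\beta$. Its variance is at most $1/q$, since membership in $\ell$ is pairwise negatively correlated. Therefore

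$$\Pr[X\cap T=\emptyset]\le\mathbf E\big(1-|T\cap\ell|/q\big)^n\le(1-\beta)^n+n/\sqrt q.$$

As $q\to\infty$, $(1-\xi)^t$ tends uniformly to $e^{-n\beta}$. The difference $e^{-n\beta}-(1-\beta)^n$ has a positive minimum on $[1/n^2,1]$. Hence (L) holds for large $q$. ∎

*Proof of part 2):* Take $2n$ parallel elements and put $\pi=(2n-2)/(2n-1)$. Let $X$ be a uniform $n$-subset with probability $\pi$, and empty otherwise. The marginals are $\pi/2$. For $1\le|T|=t\le n$,

$$\Pr[T\subseteq X]=\pi\,2^{-t}\prod_{l=1}^{t-1}\frac{1-l/n}{1-l/(2n)}\le(\pi/2)^t.$$

The set $X$ is empty with probability $1/(2n-1)$, whereas $R(cx)$ is empty with probability at most $e^{-c\pi n}$. Take $n$ large. ∎

*Proof of part 3):* Let $n$ be a large multiple of five, $M=10n$ and $d=0.8n$. Choose $v_1,\dots,v_M\in\mathbb F_2^d$ independently and uniformly. Let $\rho(J)$ be the rank of $\{v_i:i\in J\}$. For a small absolute constant $\gamma>0$, with probability $1-o(1)$ every $J\subseteq[M]$ satisfies

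$$\rho(J)=|J|\ \text{ if }|J|\le\gamma n,\qquad \rho(J)\ge\min(|J|,d)-2\sqrt M.\tag{8}$$

Indeed, the first property fails with probability at most $2^{-d}\sum_{l\le\gamma n}\binom Ml$. If the second fails, then $\nu=\lceil2\sqrt M\rceil$ of the vectors lie in the span of at most $d-\nu$ others. This has probability at most $3^M2^{-\nu^2}$.

The ground set is $[M]\times\mathbb F_2$, and $(i,s)$ is represented by $(v_i,s)\in\mathbb F_2^{d+1}$. For a uniform $n$-subset $P\subseteq[M]$ and an independent uniform $u\in\mathbb F_2^d$, let

$$X=\{(i,\langle u,v_i\rangle):i\in P\}.$$

This set always lies in a hyperplane. Under (8), its marginals equal $1/20$.

An independent sample of density $0.9/20$ meets at least $0.85n$ indices with probability $1-o(1)$. Choose a uniform sampled element at each such index. Over the choice of the $v_i$ and the sample, the resulting vectors are independent and uniform in $\mathbb F_2^{d+1}$. We can therefore fix the $v_i$ so that (8) holds and $R(0.9x)$ spans $\mathbb F_2^{d+1}$ with probability $1-o(1)$.

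To check (U), we may assume that $T$ has $t\le n$ elements with distinct indices, forming a set $J$. Then

$$20^t\Pr[T\subseteq X]\le2^{t-\rho(J)}\prod_{l<t}\frac{1-l/n}{1-l/M}\le2^{t-\rho(J)}e^{-0.45\,t(t-1)/n}.$$

By (8), this is at most one for $t\le d$ and large $n$. For $t>d$, its logarithm is at most $(0.2\ln2-0.288+o(1))n<0$.

To check (L), suppose $T$ contains both elements at the indices in $A$, and exactly one at the indices in $B$. Given $P$, the probability that $X$ misses $T$ is zero if $P$ meets $A$. Otherwise it is at most $2^{-\rho(P\cap B)}$. Set $z_i=0$ on $A$, $z_i=1/2$ on $B$, and $z_i=1$ elsewhere. Put

$$\Psi=\mathbf E\prod_{i\in P}z_i,\qquad \Pi=0.9^{|A|}\,0.95^{|B|}\le0.95^{|T|}.$$

If $|B|\le\gamma n$, then $\Pr[X\cap T=\emptyset]\le\Psi\le\Pi$, because $P$ is negatively correlated.

If $|B|>\gamma n$, then (8) gives

$$\Pr[X\cap T=\emptyset]\le2^{2\sqrt M}\big(\Psi+2^{-d}\,0.9^{|A|}\big).$$

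It suffices to show that both terms in parentheses are at most $e^{-\Omega(n)}\Pi$. For the second, use $2^{-d}\le e^{-0.04n}\,0.95^M$.

For the first, view $P$ as an independent sample of density $0.1$, conditioned on having size $n$. That event has probability at least $1/(M+1)$. Hence, for every $\eta$,

$$\Psi\le(M+1)e^{\phi(\eta)},\qquad \phi(\eta)=-\eta n+\sum_i\ln\big(0.9+0.1\,e^\eta z_i\big).$$

We have $\phi(0)=\ln\Pi$, $\phi'(0)\le-0.04|B|$, and $\phi''\le M/4$. A sufficiently small constant $\eta>0$ gives $\Psi\le e^{-\Omega(n)}\Pi$, as required. ∎
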